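\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}{Remark}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathbf{s}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\edge}{edge}
\DeclareMathOperator{\ind}{in}
\DeclareMathOperator{\outd}{out}
\DeclareMathOperator{\rPoA}{rPoA}

\title{Selfish Network Creation Without Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bounds on the Price of Anarchy of network creation games usually concern pure Nash equilibria, which selfish agents may never reach. We show that the degree price game of Chauhan et al.~[SAGT'17], in which an edge costs the degree of its target, produces efficient networks without convergence.

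Suppose that the $n$ agents build on top of an arbitrary fixed connected network, called the backbone. Then every coarse correlated equilibrium, and hence the long-run average of no-regret learning, is within a constant factor of the optimum. Without a backbone the factor can be $\Omega(n)$. In the worst case over backbones, linear prices are exactly the borderline: if a target of degree $d$ costs $d^\sigma$, then the factor is bounded if and only if $\sigma\le 1$. For a uniform edge price $\alpha\le n/8$ the worst factor is $\Theta(1+(\alpha^2/n)^{1/3})$.

For the unmodified degree price game we prove that best response dynamics with uniformly random activation, started anywhere, have expected time-averaged social cost within a constant factor of the optimum after $\Oh(n\log n)$ steps.
\end{abstract}

\section{Introduction}
The Internet and social networks are built by many participants who each follow their own interest. The Network Creation Game (NCG) of Fabrikant et al.~\cite{Fab03} models this process, and a long line of work bounds the cost of its pure Nash equilibria. Such a bound describes the network that is actually built only if the agents arrive at an equilibrium. There is little reason to expect that they do: best responses are NP-hard to compute~\cite{Fab03} and selfish moves can cycle~\cite{KL13}.

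This gap is especially visible in the degree price game of Chauhan, Lenzner, Melnichenko and Molitor~\cite{CLMM17}, where linking to a popular node is expensive. They proved that this game has constant Price of Anarchy, a property which the NCG is now known to lack~\cite{ABGL26}. They also showed that improving moves can cycle in their game. So degree prices make efficient the networks at which agents would stop, but it remained open whether they lead agents to efficient networks.

We show that they do, in two standard models of behavior. In the first, all agents learn simultaneously on top of a fixed connected network. In the second, randomly chosen agents play best responses one at a time in the unmodified game. For learning agents we also determine how far prices can be raised before efficiency breaks down, and the degree price sits exactly at this limit.

\subsection{Model and Notation}
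Networks are simple, undirected and unweighted, with node set $V$ and $|V|=n$. We write $d_G(u,v)$ for the distance in $G$, $d_G(u,X)$ for the distance to the nearest node of a set $X$, and $N_r(u)$ for the set of nodes within distance $r$ of $u$. Let $\dist_G(u)=\sum_v d_G(u,v)$ and $\dist(G)=\sum_u\dist_G(u)$.

Every node is an agent. Agent $u$ chooses a set $S_u\subseteq V\setminus\{u\}$ and buys an edge to each of its nodes. In addition there may be a \emph{backbone} $B$, which is a fixed connected network on $V$ whose edges are free and cannot be deleted. A strategy vector $\s$ induces the network $G(\s)$ of all backbone edges and all bought edges. An edge that is provided several times is present once, and each buyer pays for it.

A \emph{price function} is a non-decreasing function $p\colon[0,\infty)\to[0,\infty)$, which may depend on $n$. Let $\deg^{-u}(v)$ be the number of neighbors of $v$ in $G(\s)$ other than $u$. This number does not depend on $S_u$. The cost of agent $u$ is
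\[
\cost_u(\s)=\sum_{v\in S_u}p\bigl(\deg^{-u}(v)\bigr)+\dist_{G(\s)}(u).
\]
The choice $p(d)=d$ gives the \emph{degree price game} (degNCG) and $p(d)=\alpha$ gives the NCG. The games in~\cite{CLMM17,Fab03} have no backbone, and there a disconnected network has infinite cost. A concave price function satisfies
\begin{equation}\label{eq:concave}
p(x+y)\le p(x)+p(y)\qquad\text{and}\qquad p(cx)\le c\,p(x)\quad\text{for } c\ge1.
\end{equation}

The \emph{social cost} is $\cost(\s)=\sum_u\cost_u(\s)=\edge(\s)+\dist(G(\s))$, where $\edge(\s)$ is the sum of all prices paid. It is always at least $n(n-1)$. We write $\ind(v)$ for the number of agents who buy an edge to $v$, and $\outd(v)=|S_v|$.

A distribution over strategy vectors is a \emph{coarse correlated equilibrium} (CCE) if
\[
\E[\cost_u(\s)]\le \E[\cost_u(S,\s_{-u})]
\]
for every agent $u$ and every fixed strategy $S$. Pure, mixed and correlated equilibria are CCE, and the empirical distribution of no-regret play approaches the set of CCE; see~\cite{Rou15}. The \emph{robust Price of Anarchy} $\rPoA(n,p)$ is the largest ratio, over all backbones on $n$ nodes, between the expected social cost of a CCE and the minimum social cost with the same backbone.

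\subsection{Related Work}
For pure equilibria of the NCG with $\alpha\le n$, Albers et al.~\cite{Al14} bounded the Price of Anarchy (PoA) by $\Oh(1+(\alpha^2/n)^{1/3})$. Demaine et al.~\cite{De12} improved this to $2^{\Oh(\sqrt{\log n})}$, and to a constant for $\alpha\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$. Alimi et al.~\cite{ABGL26} recently showed that the PoA is unbounded. For the degNCG, Chauhan et al.~\cite{CLMM17} proved a constant pure PoA, gave an improving response cycle, and showed that best responses in a local variant are NP-hard. Their positive results on dynamics concern an add-only variant. Network creation on top of a free grid was studied by Even-Dar and Kearns~\cite{EK06}.

Efficiency without convergence was formalized by Goemans, Mirrokni and Vetta~\cite{GMV05} as the Price of Sinking and by Blum et al.~\cite{BHLR08} as the Price of Total Anarchy. Roughgarden~\cite{Rou15} showed that PoA bounds proved by a \emph{smoothness} inequality extend to CCE. We use this method with a randomized deviation, as in~\cite{LP11}. It requires a deviation that does not depend on what the other agents play. The proofs in~\cite{Fab03,Al14,De12,CLMM17} choose their deviations by inspecting the equilibrium network, so they do not extend in this way. We are not aware of an earlier constant bound for learning outcomes in these games.

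Sampling about $\sqrt n$ nodes in order to hit large balls is a standard tool for approximating distances~\cite{ACIM99,TZ05,RV13}. Our Lemma~\ref{lem:radius} is close in spirit to the $2/3$-approximations of the diameter in~\cite{ACIM99,RV13}. Maximal sets of well-separated nodes are used as in~\cite{De12}. Two terms of our potential function are Rosenthal potentials~\cite{Ros73}, one of them the harmonic potential known from fair cost sharing~\cite{An08}.

\subsection{Our Contribution}
Our main result is that the degNCG has constant robust PoA, with one constant for all backbones (Theorem~\ref{thm:upper}). The agents need very little rationality for this. It suffices that each has small regret against one lottery, which on a backbone of small maximum degree just buys edges to about $2\sqrt n$ random nodes. An agent who observes only her own cost can ensure this in polynomial time (Section~\ref{sec:learning}). The key step holds in every connected network: up to an additive constant, the average distance to $\sqrt n$ random nodes is at most $3/4$ of the average distance between two nodes. The backbone cannot simply be dropped (Observation~\ref{obs:nobackbone}).

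The same proof covers all concave prices. We complement it with lower bounds on a cycle backbone and obtain three sharp statements (Theorem~\ref{thm:sharp}).
\begin{itemize}
\item Among concave prices with $p(\sqrt n)\in o(n)$, the robust PoA is bounded if and only if $p(\sqrt n)\in\Oh(\sqrt n)$.
\item For $p(d)=d^\sigma$ with fixed $\sigma>0$, it is constant if $\sigma\le1$ and grows polynomially if $\sigma>1$.
\item For a uniform price $\alpha\le n/8$ it is $\Theta(1+(\alpha^2/n)^{1/3})$. Thus the expression of Albers et al., which is far from tight for pure equilibria, is the right answer for learning on a backbone.
\end{itemize}
Finally, we consider the degNCG exactly as defined in~\cite{CLMM17}. Under uniformly random activation, exact or constant-factor approximate best responses give expected time-averaged social cost $\Oh(n^2)$ after $\Oh(n\log n)$ steps, from any initial network (Theorem~\ref{thm:sequential}). In particular, the Price of Sinking is constant. We have not optimized any constants.

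\section{Analysis of Equilibria}

\subsection{Bounding the Distance to a Random Sample}
In this subsection $G$ is any connected network. We first show that balls with few nodes have, on average, a radius well below the average distance.

\begin{lemma}\label{lem:radius}
Let $1\le t\le n$ and $\ell\ge1$ be integers, and let $r(w)$ be the least integer $r\ge 0$ with $|N_r(w)|\ge t$. Then
\[
\Bigl(n-t-\frac{t^2}{\ell}\Bigr)\sum_{w\in V}r(w)\le\frac23\dist(G)+\ell n^2 .
\]
\end{lemma}
\begin{proof}
Let $U(w)=\{x: d(w,x)<r(w)\}$, so that $|U(w)|<t$. We say that $x$ \emph{serves} $v$ if $d(x,v)<r(v)/2$. Every node $x$ serves fewer than $t$ nodes. Indeed, let $v^*$ have the largest radius among the nodes served by $x$. Every served node $v$ satisfies $d(v^*,v)<r(v^*)/2+r(v)/2\le r(v^*)$ and therefore lies in $U(v^*)$.

Fix $w$ and define $f(v)=r(w)+r(v)/2-d(w,v)$. The triangle inequality gives $r(v)\le r(w)+d(w,v)$, so $f(v)\le\frac32r(w)$ for all $v$. We claim that
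\begin{equation}\label{eq:deficit}
\sum_{v\in V} f(v)\le\frac32\,\ell n+\frac32\Bigl(t+\frac{t^2}{\ell}\Bigr)r(w).
\end{equation}
This is clear if $r(w)\le\ell$. Otherwise it suffices to show that at most $t+t^2/\ell$ nodes $v$ have $f(v)>\ell$. Fewer than $t$ of them lie in $U(w)$. For such a node $v\notin U(w)$, take a shortest path from $w$ to $v$ and consider its $\ell$ nodes at distances $r(w)-\ell,\dots,r(w)-1$ from $w$. Each such node $x$ lies in $U(w)$ and satisfies
\[
d(x,v)\le d(w,v)-r(w)+\ell<r(v)/2 .
\]
So $v$ is served by at least $\ell$ nodes of $U(w)$. The nodes of $U(w)$ serve fewer than $t^2$ times in total, so there are at most $t^2/\ell$ such nodes $v$. This proves~\eqref{eq:deficit}.

Summed over $w$, the left side of~\eqref{eq:deficit} equals $\frac32n\sum_w r(w)-\dist(G)$. Rearranging gives the lemma.
\end{proof}

\noindent A \emph{$k$-sample} is the set of nodes obtained in $k$ independent uniform draws from $V$.

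\begin{lemma}\label{lem:sample}
Let $200\le k\le n$ and let $X$ be a $k$-sample. Then $\E[d(w,X)]\le n/k$ for every node $w$, and
\[
\sum_{w\in V}\E[d(w,X)]\le\frac34\cdot\frac{\dist(G)}{n}+2n+720\,\frac{n^2}{k^2}.
\]
\end{lemma}
\begin{proof}
Since $G$ is connected, $|N_{j-1}(w)|\ge j$ for $1\le j\le n$. Hence
\[
\E[d(w,X)]=\sum_{j=1}^n\Pr[d(w,X)\ge j]\le\sum_{j=1}^n\Bigl(1-\frac jn\Bigr)^k\le n\int_0^1(1-x)^k\,dx\le \frac nk.
\]
For the second bound let $t=\lceil 3n/(k-1)\rceil$ and $\ell=\lceil42t^2/n\rceil$. Then $t\le4.02\,n/k\le n/42$, so $t+t^2/\ell\le n/21$ and $\ell\le1+680\,n/k^2$. Lemma~\ref{lem:radius} yields
\[
\sum_w r(w)\le\frac7{10}\cdot\frac{\dist(G)}n+\frac{21}{20}\,\ell n\le \frac7{10}\cdot\frac{\dist(G)}n+2n+720\,\frac{n^2}{k^2}.
\]
The first $k-1$ draws miss $N_{r(w)}(w)$ with probability at most $(1-t/n)^{k-1}\le e^{-3}<1/20$. The last draw is independent of this event and has expected distance $\dist_G(w)/n$ from $w$. Thus $\E[d(w,X)]\le r(w)+\dist_G(w)/(20n)$, and we sum over $w$.
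\end{proof}

\subsection{Upper Bounds on the Robust Price of Anarchy}
Fix a backbone $B$, a concave price function $p$ and an integer $k$ with $200\le k\le n$. Call a node \emph{heavy} if its degree in $B$ exceeds $n/k$, and \emph{light} otherwise. Let $Y$ be an inclusion-maximal set of heavy nodes with pairwise distance at least $5$ in $B$.

The \emph{$k$-lottery} is the following random set $R$. Independently draw two $k$-samples $X_1,X_2$ and, for each $y\in Y$, a uniformly random backbone neighbor $x_y$ of $y$. Then $R$ consists of the light nodes of $X_1\cup X_2$ and all nodes $x_y$. Agent $u$ plays $R$ by choosing the strategy $R\setminus\{u\}$. The lottery depends on the backbone, but not on any agent's strategy.

We bound its distance cost and its edge cost separately. In both lemmas $\s$ is an arbitrary strategy vector and $G=G(\s)$.

\begin{lemma}\label{lem:distance}
Let $G^u$ be the network that results if agent $u$ alone switches to $R$. Then
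\[
\sum_{u\in V}\E[\dist_{G^u}(u)]\le\frac45\dist(G)+9n^2+730\,\frac{n^3}{k^2}.
\]
\end{lemma}
\begin{proof}
By linearity of expectation we may use the same outcome of the lottery for all $u$. In $G^u$, agent $u$ is within distance $6$ of every node of $X_1\cup X_2$. For light nodes this is clear. A heavy node is within backbone distance $4$ of some $y\in Y$ by maximality, and hence within distance $5$ of $x_y\in R$.

Fix $w$ and a shortest path $P$ in $G$ from $w$ to $X_1$. If $u$ is not on $P$, then $P$ survives in $G^u$ and $d_{G^u}(u,w)\le6+d_G(w,X_1)$. There are only $d_G(w,X_1)$ agents $u\ne w$ on $P$. For them we use the backbone, which gives $d_{G^u}(u,w)\le6+d_B(w,X_2)$. Therefore
\[
\sum_u d_{G^u}(u,w)\le6n+n\cdot d_G(w,X_1)+d_G(w,X_1)\cdot d_B(w,X_2).
\]
The samples are independent, and $\E[d_B(w,X_2)]\le n/200$ by the first part of Lemma~\ref{lem:sample}, applied to $B$. So the right side has expectation at most $6n+1.005\,n\,\E[d_G(w,X_1)]$. Now sum over $w$ and apply the second part of Lemma~\ref{lem:sample} to $G$.
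\end{proof}

\noindent Random edges can be expensive, but only if the agents are already paying much more.

\begin{lemma}\label{lem:edges}
The sum over all agents $u$ of the expected price that $u$ pays if she alone switches to $R$ is at most
\[
\frac45\edge(\s)+360\,kn\,p(k)+3kn\,p(n/k).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:concave}, an edge to $v$ costs at most $p(\deg_B(v))+p(\ind(v)+\outd(v))$.

Consider the first term. The at most $2k$ light sampled nodes contribute at most $2k\,p(n/k)$. For $y\in Y$ let $n_y$ be the size of the ball of radius $2$ around $y$ in $B$. These balls are disjoint, $n_y>n/k$, and $\deg_B(x_y)\le n_y$. By~\eqref{eq:concave}, the nodes $x_y$ contribute at most $\sum_y (kn_y/n)\,p(n/k)\le k\,p(n/k)$.

For the second term let $a=\frac1n\sum_u|S_u|$. Every node has at most one backbone neighbor in $Y$, so it belongs to $R$ with probability at most $3k/n$. By Jensen's inequality the second term contributes at most $3k\,p(2a)\le6k\,p(a)$ in expectation.

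The total over all agents is thus at most $3kn\,p(n/k)+6kn\,p(a)$. If $a\le60k$, then $6kn\,p(a)\le360\,kn\,p(k)$. Now let $a>60k$. At least half of the $an$ purchases in $\s$ go to nodes $v$ with $\ind(v)\ge a/2$, and each of these costs at least $p(a/2-1)\ge p(a/4)\ge p(a)/4$. Hence $\edge(\s)\ge an\,p(a)/8\ge7.5\,kn\,p(a)$, that is, $6kn\,p(a)\le\frac45\edge(\s)$.
\end{proof}

\noindent Adding the two lemmas gives a smoothness inequality.

\begin{theorem}\label{thm:smooth}
For every backbone, every concave price function $p$, every integer $200\le k\le n$ and every strategy vector $\s$, the $k$-lottery satisfies
\[
\sum_{u\in V}\E[\cost_u(R,\s_{-u})]\le\frac45\cost(\s)+\Lambda_k,
\]
where $\Lambda_k=9n^2+730\,n^3/k^2+360\,kn\,p(k)+3kn\,p(n/k)$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Every concave price function satisfies $\rPoA(n,p)\in\Oh(1+p(\sqrt n)/\sqrt n)$. In particular, on every backbone, every CCE of the degNCG has expected social cost $\Oh(n^2)$, which is within a constant factor of the optimum. A uniform price $\alpha\le n$ satisfies $\rPoA(n,\alpha)\in\Oh(1+(\alpha^2/n)^{1/3})$. All hidden constants are absolute.
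\end{theorem}
\begin{proof}
The CCE condition holds for every fixed strategy, and hence also for a lottery that is independent of $\s$. Summing over the agents and applying Theorem~\ref{thm:smooth} gives $\E[\cost(\s)]\le\frac45\E[\cost(\s)]+\Lambda_k$. All costs are finite, so $\E[\cost(\s)]\le5\Lambda_k$.

For bounded $n$ the claims follow from $\cost(\s)\le n^3+n^2p(n)$ and~\eqref{eq:concave}, so let $n\ge200^3$. For $k=\lceil\sqrt n\,\rceil$ we get $\Lambda_k\in\Oh(n^2+n^{3/2}p(\sqrt n))$. This also covers uniform prices $\alpha\le\sqrt n$. For $\sqrt n<\alpha\le n$ we take $k=\lceil(n^2/\alpha)^{1/3}\rceil$ and get $\Lambda_k\in\Oh(n^2(\alpha^2/n)^{1/3})$. It remains to divide by the optimum, which is at least $n(n-1)$.
\end{proof}

\noindent It does not matter that the backbone is free. We may keep the cost function of~\cite{CLMM17} and only forbid the deletion of $n-1$ edges.

\begin{corollary}
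In the degNCG without backbone, fix a spanning tree and an owner for each of its edges, and require the owners to buy these edges. Then every CCE has expected social cost $\Oh(n^2)$.
\end{corollary}
\begin{proof}
Regard the tree as a backbone and omit the mandatory purchases from $\s$. This lowers the cost of agent $u$ by the price $m_u$ of her mandatory edges. This price does not depend on her own strategy, and $\sum_um_u\le n^2$. Buying the mandatory edges together with $R$ costs at most $m_u$ more than playing $R$ in the game with backbone. So $m_u$ cancels in the CCE condition, and the proof of Theorem~\ref{thm:upper} applies.
\end{proof}

\noindent If nothing guarantees connectivity, then the threat of infinite cost can stabilize wasteful networks.

\begin{observation}\label{obs:nobackbone}
The degNCG without backbone has a CCE whose expected social cost is $\Omega(n)$ times the optimum.
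\end{observation}
\begin{proof}
With probability $1/2$ play a fixed vector that induces a clique. Otherwise, a uniformly random agent buys edges to all others and nobody else buys anything. Every fixed strategy of $u$ other than $V\setminus\{u\}$ has infinite expected cost, since $u$ may be the center. The strategy $V\setminus\{u\}$ is no improvement in the clique or for the center, and it changes the cost of a leaf from $2n-3$ to $3n-5$. So this is a CCE. The clique costs $\Omega(n^3)$ and the star costs $\Oh(n^2)$.
\end{proof}

\subsection{Lower Bounds on the Robust Price of Anarchy}
In this subsection the backbone is the cycle on $\mathbb Z_n$, and $p$ need not be concave. We mix two networks and rotate them randomly. In the first, distances are large but useful targets are hard to hit. The second makes it too expensive to try many targets.

Let $L\ge1$ and $M$ be integers with $10L\le M\le n/8$, and put
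\[
\gamma=49LM+35\,nL^2/M .
\]
We define a strategy vector $\s^1$. Node $0$ is the \emph{root}. Choose \emph{gates} $1=g_0<g_1<\dots<g_K=n-1$ with consecutive differences between $M$ and $2M$. The $i$-th \emph{arc} is $\{g_{i-1},\dots,g_i\}$. Its \emph{center} is $g_{i-1}+L$, and its \emph{plain} nodes are those strictly between $g_{i-1}+L$ and $g_i-L$. The root buys an edge to every gate, and every plain node buys an edge to the center of its arc. Nothing else is bought.

\begin{lemma}\label{lem:arcs}
We have $\dist(G(\s^1))\ge n^2L/4$. Moreover, let $A\subseteq\mathbb Z_n\setminus\{0\}$. If a uniformly random agent $x$ replaces her strategy in $\s^1$ by $x+A$, then her distance cost increases in expectation by at least $n-(|A|+3)\gamma$.
\end{lemma}
\begin{proof}
Let $d$ be the distance in $G(\s^1)$ and let $\delta(w)$ be the distance from $w$ to the nearest gate. Then $\delta(w)\le L+1$, with equality for plain nodes. Distinct gates have distance exactly $2$, so the diameter is at most $2L+4\le6L$. The number of nodes that are not plain is $2+K+2KL\le5nL/M\le n/2$. Each plain node has distance at least $2L$ from the at least $n/2-2M\ge n/4$ plain nodes in other arcs. This proves the first claim.

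Let $y$ be a plain node of arc $i$. Call $w$ \emph{near} $y$ if $w$ is the root or lies in arc $i-1$, $i$ or $i+1$. At most $7M$ nodes are near $y$. If $w$ is not near $y$, then every path from $y$ to $w$ visits gates, and its first and last gate are distinct. Consequently, for every plain node $x$,
\begin{equation}\label{eq:far}
d(y,w)\ge(L+1)+2+\delta(w)\ge d(x,w).
\end{equation}

Call $x$ \emph{good} if $x-1$, $x$, $x+1$ and all nodes of $x+A$ are plain. Nobody buys an edge to a plain node in $\s^1$. So after a good agent $x$ deviates, her neighbors are $x\pm1$ and the nodes of $x+A$. They lie in at most $|A|+1$ arcs. A shortest path from $x$ starts with an edge to one of them and then uses only edges of $G(\s^1)$. By~\eqref{eq:far}, the distance from $x$ grows by at least $1$ for all but at most $7M(|A|+1)$ nodes. No distance falls by more than $6L$. Thus the distance cost of a good agent changes by at least $n-49LM(|A|+1)$.

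For any other agent the change is at least $-6Ln\ge n-7Ln$, and at most $(|A|+3)\cdot5nL/M$ agents are not good. Averaging over $x$ proves the second claim.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $L,M,\gamma$ be as above and let $1\le q\le n/4$ be an integer. If
\[
p(2M)\le n/4,\qquad (q+1)\,p(2q)\le n/4\qquad\text{and}\qquad p(q)\ge\gamma+1,
\]
then $\rPoA(n,p)\ge L/24$.
\end{lemma}
\begin{proof}
In the vector $\s^2$, node $0$ buys edges to all other nodes, and every $x\ne0$ buys edges to $\{x+1,\dots,x+q\}\setminus\{0\}$. Choose $\s^1$ or $\s^2$ with probability $1/2$ each, and rotate it by a uniformly random element of $\mathbb Z_n$. We show that this is a CCE.

Fix an agent $u$ and a strategy $S$, and let $A=S-u$. Because of the rotation, the expected change of $u$'s cost from playing $S$ is $(\Delta_1+\Delta_2)/2$, where $\Delta_j$ is the expected change for a uniformly random agent $x$ who switches to $x+A$ in $\s^j$.

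In $\s^1$ there are at most $n$ purchases, each of price at most $p(2M)$. So a random agent pays at most $n/4$ in expectation, and Lemma~\ref{lem:arcs} gives
\[
\Delta_1\ge n-(|A|+3)\gamma-n/4 .
\]
In $G(\s^2)$ every node other than $0$ has degree $2q$ or $2q+1$, and nobody buys an edge to $0$. So a random agent pays at most $(q+1)p(2q)\le n/4$ in expectation, while each edge of the new strategy costs at least $p(q)$. The diameter is at most $2$, so the deviation lowers the distance cost by at most $|A|$. Hence
\[
\Delta_2\ge|A|\,(p(q)-1)-n/4 .
\]
Since $\gamma+1\le p(q)\le n/8$, we get $\Delta_1+\Delta_2\ge|A|\,(p(q)-1-\gamma)+n/2-3\gamma\ge0$.

By Lemma~\ref{lem:arcs} this CCE has expected social cost at least $n^2L/8$. If one agent buys edges to all others and nothing else is bought, the social cost is at most $n\,p(2)+2n^2\le3n^2$.
\end{proof}

\begin{theorem}\label{thm:sharp}
In the worst case over backbones the following holds.
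\begin{enumerate}
\item For a uniform price $0<\alpha\le n/8$ we have $\rPoA(n,\alpha)\in\Theta\bigl(1+(\alpha^2/n)^{1/3}\bigr)$.
\item Let $p_n$ be concave price functions with $p_n(\sqrt n)\in o(n)$. Then $\rPoA(n,p_n)$ is bounded if and only if $p_n(\sqrt n)\in\Oh(\sqrt n)$.
\item Let $p(d)=d^\sigma$ for a fixed $\sigma>0$. If $\sigma\le1$, then $\rPoA(n,p)\in\Oh(1)$. If $\sigma>1$, then $\rPoA(n,p)\in\Omega(n^\varepsilon)$ for some $\varepsilon=\varepsilon(\sigma)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
All upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds we apply Lemma~\ref{lem:lower} with $n$ large. In the first two parts we take $M=\lceil\sqrt{nL}\,\rceil$. If $1\le L\le n/256$, this gives $10L\le M\le n/8$ and $\gamma\le133\sqrt{nL^3}$.
\begin{enumerate}
\item Let $q=1$ and $L=\lfloor(\alpha^2/n)^{1/3}/60\rfloor$. If $L=0$, the bound $\rPoA\ge1$ suffices. Otherwise $\gamma\le133\alpha/60^{3/2}<\alpha/3$, and all conditions of Lemma~\ref{lem:lower} hold.

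\item Write $p=p_n$ and $\lambda=p(\sqrt n)/\sqrt n$, and pass to a subsequence with $\lambda\to\infty$. Let $q$ be the largest positive integer with $(q+1)p(2q)\le n/4$. The value $1$ satisfies this inequality and no value of at least $\sqrt n$ does, so $1\le q<\sqrt n$. Maximality and~\eqref{eq:concave} give
\[
n/4<(q+2)\,p(2q+2)\le12\,q\,p(q).
\]
Also $p(q)\ge\lambda q$ by~\eqref{eq:concave}, and therefore $p(q)^2\ge\lambda q\,p(q)>\lambda n/48$. Let $L\to\infty$ so slowly that $L^3\in o(\lambda)$ and $\sqrt L\,p(\sqrt n)\in o(n)$. Then $\gamma+1\in o(p(q))$ and $p(2M)\le4\sqrt L\,p(\sqrt n)\in o(n)$. Lemma~\ref{lem:lower} shows that the robust PoA is unbounded.

\item For $\sigma>1$ we can choose $\theta$ and $\varepsilon>0$ such that
\[
\frac1{1+\sigma}+2\varepsilon<\theta<\min\Bigl\{\frac1\sigma,\ \frac{\sigma}{1+\sigma}-\varepsilon\Bigr\}.
\]
Let $M=\lceil n^\theta\rceil$, $L=\lceil n^\varepsilon\rceil$ and $q=\lfloor\frac12(n/4)^{1/(1+\sigma)}\rfloor$. Then $10L\le M\le n/8$, $p(2M)\in o(n)$ and $(q+1)p(2q)\le(2q)^{1+\sigma}\le n/4$. Finally, $p(q)\in\Theta(n^{\sigma/(1+\sigma)})$, whereas $\gamma\in\Oh(n^{\theta+\varepsilon}+n^{1-\theta+2\varepsilon})$ is of smaller order.\qedhere
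\end{enumerate}
\end{proof}

\section{Dynamics}
We now return to the degree price $p(d)=d$ and bound the social cost during play.

\subsection{Learning Dynamics on a Backbone}\label{sec:learning}
Let the agents choose strategies simultaneously in rounds $t=1,\dots,T$, which gives random vectors $\s^1,\dots,\s^T$. Assume $n\ge200^2$ and let $R$ be the $\lceil\sqrt n\,\rceil$-lottery, drawn independently of the play. The \emph{lottery regret} of agent $u$ is
\[
\frac1T\sum_{t=1}^T\E\bigl[\cost_u(\s^t)-\cost_u(R,\s^t_{-u})\bigr].
\]
It is at most her expected average regret against the best fixed strategy.

\begin{theorem}\label{thm:learning}
In the degNCG on any backbone, if every agent has lottery regret at most $\rho\ge0$, then $\frac1T\sum_{t=1}^T\E[\cost(\s^t)]\in\Oh(n^2+\rho n)$.
\end{theorem}
\begin{proof}
Let $C$ be this average. Summing the regret bounds and applying Theorem~\ref{thm:smooth} in each round gives $C\le\frac45C+\Lambda_{\lceil\sqrt n\rceil}+\rho n$, and $\Lambda_{\lceil\sqrt n\rceil}\in\Oh(n^2)$.
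\end{proof}

\noindent No agent has to compute a best response to meet this condition. Suppose that an agent has $N\ge2$ polynomial-time rules for proposing a strategy, one of which is the lottery, and that she chooses among them with the bandit algorithm Exp3~\cite{ACFS02}. This algorithm observes only the cost that she incurs. For losses in $[0,1]$, its expected total loss exceeds that of any fixed rule by $\Oh(\sqrt{TN\log N})$, also against adaptive opponents~\cite[Theorem~3.1]{BC12}. Here costs lie in $[0,2n^2]$, so her lottery regret is $\Oh(n)$ once $T\ge n^2N\log N$.

\begin{corollary}
In the degNCG on any backbone, let every agent run Exp3 on $N\ge 2$ rules of her choice that include the lottery. For $T\ge n^2N\log N$, the expected average social cost is within a constant factor of the optimum.
\end{corollary}

\subsection{Best Response Dynamics without a Backbone}
Now consider the degNCG of~\cite{CLMM17} with no modification. Starting from an arbitrary vector $\s^0$, in each step a uniformly random agent is activated and may change her strategy. She sees the current network, and this always gives her a cheap option.

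\begin{lemma}\label{lem:greedy}
Whatever the others play, agent $u$ can compute in polynomial time a strategy of cost at most $4n$.
\end{lemma}
\begin{proof}
Let $G-u$ be the current network without node $u$. Greedily choose a maximal set $S$ of nodes with pairwise distance at least $3$ in $G-u$. Their neighborhoods in $G-u$ are disjoint, so the edges to $S$ cost at most $n$ in total. By maximality, every node is within distance $3$ of $u$ when she plays $S$.
\end{proof}

\noindent For $b\ge1$ we call the dynamics \emph{$b$-bounded} if the activated agent always ends her step with cost at most $bn$. Otherwise her choice may depend on the history in any way. By Lemma~\ref{lem:greedy}, best response dynamics are $4$-bounded and $c$-approximate best response dynamics are $4c$-bounded. The polynomial-time rule that switches to the strategy of Lemma~\ref{lem:greedy} whenever this is an improvement is also $4$-bounded.

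The difficulty is that an edge which was cheap when bought becomes expensive when its target later gains edges. In particular, the target may herself buy many edges. We control this with a harmonic potential. An agent can afford many edges only if their targets have few buyers, and such targets are replenished slowly.

\begin{theorem}\label{thm:sequential}
Consider $b$-bounded dynamics with uniformly random activation in the degNCG without backbone, from any initial vector. For all integers $t_0\ge n\ln n$ and $T\ge1$,
\[
\frac1T\sum_{t=t_0}^{t_0+T-1}\E[\cost(\s^t)]\le4bn^2+\frac{5bn^3(1+\ln n)}{T}.
\]
For $T\ge n\ln n$ this is $\Oh(b)$ times the optimum.
\end{theorem}
\begin{proof}
After a step of agent $u$, the triangle inequality gives $\dist(G)\le2n\dist_G(u)\le2bn^2$. It remains to bound the edge cost. Since $\deg(v)\le\ind(v)+\outd(v)$, we have
\[
\edge(\s)\le\sum_v\ind(v)\bigl(\ind(v)+\outd(v)\bigr)\le Q:=\frac32\sum_v\ind(v)^2+\frac12\sum_v\outd(v)^2 .
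\]
Define
\[
I=\sum_v\sum_{j=1}^{\ind(v)}j,\qquad J=\sum_v\outd(v)^2,\qquad H=\sum_v\sum_{j=1}^{\ind(v)}\frac1j,\qquad \Phi=\frac32I+\frac12J-\frac{bn}2H .
\]
Then $-\frac12bn^2(1+\ln n)\le\Phi\le Q\le2n^3$.

Condition on the history before a step. Let $u$ be the activated agent, let $S$ be her new strategy, and let $y_v$ be the number of agents other than $u$ who buy an edge to $v$. An edge to $v$ costs her at least $y_v$, and her distance cost is at least $n-1\ge|S|$. This gives the first of the following inequalities, and the second follows by Cauchy--Schwarz:
\begin{equation}\label{eq:cs}
\sum_{v\in S}(y_v+1)\le bn,\qquad\qquad\sum_{v\in S}\frac1{y_v+1}\ge\frac{|S|^2}{bn}.
\end{equation}
View the step as first removing all old purchases of $u$ and then adding the new ones. Each existing purchase is removed with probability $1/n$. Removing a purchase of an edge to $v$ lowers $I$ by $\ind(v)$ and $H$ by $1/\ind(v)$. The new purchases raise $I$ and $H$ by the two sums in~\eqref{eq:cs}. Hence the conditional expected changes satisfy
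\[
\E[\Delta I]\le-\frac1n\sum_v\ind(v)^2+bn,\qquad
\E[\Delta J]=-\frac Jn+\E[|S|^2],\qquad
\E[\Delta H]\ge-1+\frac{\E[|S|^2]}{bn}.
\]
The terms $\E[|S|^2]$ cancel in $\Phi$. Taking expectations over the history, we obtain
\begin{equation}\label{eq:drift}
\E[\Phi_{t+1}]\le\E[\Phi_t]-\frac1n\E[Q_t]+2bn .
\end{equation}
As $\Phi\le Q$, induction gives $\E[\Phi_{t_0}]\le(1-1/n)^{t_0}\cdot2n^3+2bn^2\le4bn^2$. Summing~\eqref{eq:drift} now yields
\[
\frac1T\sum_{t=t_0}^{t_0+T-1}\E[Q_t]\le2bn^2+\frac nT\,\E[\Phi_{t_0}-\Phi_{t_0+T}]\le2bn^2+\frac{5bn^3(1+\ln n)}T .
\]
Adding the distance cost completes the proof.
\end{proof}

\noindent The Price of Sinking~\cite{GMV05} compares the worst stationary distribution of random best response dynamics with the optimum. Starting from such a distribution and letting $T\to\infty$ gives the following.

\begin{corollary}
In the degNCG without backbone, every stationary distribution of best response dynamics with uniformly random activation has expected social cost at most $16n^2$. Hence the Price of Sinking is constant.
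\end{corollary}

\begin{remark}
The waiting time $n\ln n$ is optimal up to a constant factor. If the dynamics start from a clique, then the agents who have not yet been activated still form a clique. After at most $\frac14n\ln n$ steps their expected number is at least $n^{3/4-o(1)}$. By Jensen's inequality, the expected social cost is then still at least $n^{9/4-o(1)}$.
\end{remark}

\section{Conclusion}
Degree prices give efficient networks even if the agents never settle. This holds for no-regret learning on any connected backbone, and for best responses in random order in the original game. For learning on a backbone, the degree price marks the limit: the guarantee fails for every higher power of the degree, and for uniform prices $\alpha\le n/8$ that grow faster than $\sqrt n$.

The constant in Theorem~\ref{thm:upper} is large and its true value is open, as is the right exponent for prices $d^\sigma$ with $\sigma>1$. Both of our upper bounds let agents link to distant nodes, so the local games of~\cite{CLMM17} need a different argument. It would also be interesting to know whether Theorem~\ref{thm:sequential} holds for round-robin activation.

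\end{document}
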